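# DecentLaM without Smoothness: Arbitrary Momentum and a Tight Limit on Linear Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

DecentLaM is a decentralized momentum method for large-batch training. Its non-convex convergence theorem requires smooth losses, a positive-definite weight matrix, and momentum at most a quarter of the spectral gap. We prove a theorem without these three restrictions. Each local loss may contain an $M$-Lipschitz, weakly convex, non-smooth part, and the original bound is recovered at $M=0$.

We then determine how much of the linear speedup survives when $M>0$. Let $V(\tau)$ be the smallest number of nodes within $\tau$ hops of a node, let $\sigma^2$ be the noise variance, and put
$$\Gamma=\min_{\tau\ge1}\{\tau M^2+\sigma^2/V(\tau)\}.$$
With Nesterov momentum and batches pooled over regions of the network, DecentLaM finds an $\epsilon$-stationary point in $O(L\Delta\Gamma/\epsilon^4)$ rounds as $\epsilon\to0$. This holds on every connected graph and with heterogeneous data. We prove a matching lower bound for zero-respecting algorithms on every vertex-transitive graph, and on paths and square meshes. On a ring, $\Gamma\asymp M^2+M\sigma+\sigma^2/n$. Unlike in the smooth case, the network therefore limits the speedup however long the training runs.

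## 1. Introduction

Decentralized training replaces the global average of Parallel SGD by averages among neighbors. Its main theoretical justification is *linear speedup*. After a transient stage, $n$ nodes reach the rate $O(1/\sqrt{nT})$ and the topology no longer matters.

Yuan et al. [1] showed that the usual decentralized momentum SGD (DmSGD) amplifies the bias caused by inconsistent data, and they proposed DecentLaM as a remedy. For learning rate $\gamma$, momentum $\beta$, spectral gap $1-\rho$ and data inconsistency $b^2$, their Theorem 1 bounds the average squared gradient norm by
$$O\Big(\frac{1-\beta}{\gamma T}+\frac{\gamma\sigma^2}{n(1-\beta)}+\frac{\gamma^2\sigma^2}{1-\rho}+\frac{\gamma^2b^2}{(1-\rho)^2}\Big).\tag{1}$$
The theorem assumes a positive-definite weight matrix and $\beta+\frac{16\beta^2}{(1-\beta)(1-\rho)^2}\le\frac{3+\rho}4$, which forces $\beta\le(1-\rho)/4$. It also assumes smoothness, which excludes hinge losses, $\ell_1$ terms and many robust losses. Two questions follow.

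- Does the guarantee extend to practical momentum and to non-smooth losses?
- Without smoothness, how much speedup can a given network deliver?

Our contributions are as follows.

- We extend (1) to every $\beta\in[0,1)$, to indefinite weight matrices and to non-smooth losses, without changing the algorithm (Theorem 1). The inconsistency bias remains independent of $\beta$.
- With Nesterov momentum, we show that the leading term depends on the weight matrix only through its trace (Theorem 2). Choosing a matrix of small trace gives the coefficient $\Gamma$ (Corollary 3).
- We prove that $\Gamma$ is optimal up to a constant whenever balls of equal radius have comparable sizes (Theorem 3). The lower bound holds even if all nodes have the same data distribution.

Sec. 2 reviews earlier work and Sec. 3 gives the setting. Sec. 4 identifies the obstacle created by non-smoothness, and Sec. 5 describes how to overcome it. Sec. 6 states the theorems. All proofs are in the appendices.

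## 2. Related Works

**Decentralized momentum methods.** The analysis of quasi-global momentum [2] also ties $\beta$ to the spectral gap. Momentum Tracking [3] allows every $\beta$, and DSMT [4] shortens the transient stage, both by using a tracking variable. Multiple gossip steps give rates that are optimal up to logarithms [5, 6]. All these results assume smoothness, and we do not claim to improve their transient times. Bounds for decentralized SGD that use the whole spectrum appear in [7, 8].

**Weakly convex optimization.** Davis and Drusvyatskiy [9] proved the $O(\epsilon^{-4})$ rate of the subgradient method using the Moreau envelope. Mai and Johansson [10] treated momentum by evaluating the envelope at an extrapolated point, an idea we use. Li and Pan [11] proved that $\epsilon^{-4}$ is optimal on one machine even with exact subgradients. The new part of our lower bound is the interaction between noise and topology.

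**Decentralized non-smooth optimization.** The closest work is by Chen, Garcia and Shahrampour [12]. Their leading term carries the factor $(1-\rho)^{-2}$, and they ask whether this is optimal. They allow constraints and time-varying graphs, which we do not. Wan et al. [13] treat general Lipschitz losses under Goldstein stationarity, with a factor $(1-\rho)^{-1/2}$ in the leading communication term. For convex losses with exact subgradients, the network affects only a lower-order term [14]. Applying Nesterov's method to a consensus penalty goes back to [15, 16], and our one-step inequality follows Lan [17].

**Lower bounds.** We use zero-chains [18] and their probabilistic version [19]. For smooth problems, Tyurin and Richtárik [20] relate complexity to the time needed to collect a batch over a graph. There the batch size grows as $\epsilon\to0$, so the network eventually drops out. Here the relevant batch size is $\sigma^2/M^2$ at every small $\epsilon$.

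## 3. Decentralized Momentum SGD without Smoothness

**Problem.** The nodes minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$. They start from a common point $x^0$ with $f(x^0)-\inf f\le\Delta<\infty$.

**Notation.** Bold letters denote $n\times d$ matrices with one row per node. For these we use the normalized inner product $\langle\mathbf x,\mathbf y\rangle=\frac1n\sum_i\langle x_i,y_i\rangle$ and its norm. The average row is $\bar x$, and $\Pi\mathbf x=\mathbf x-\mathbb 1\bar x^\top$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

**Assumptions.**

**A.1** Each $f_i=h_i+r_i$, where $h_i$ is $L$-smooth, $r_i$ is $M$-Lipschitz, and $r_i+\frac L2\|\cdot\|^2$ is convex. The algorithm does not need to know this decomposition.

**A.2** A query at $x$ by node $i$ returns a random vector with mean in $\partial f_i(x)$ and variance at most $\sigma^2$. Different queries use independent samples.

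**A.3** The weight matrix $W$ is symmetric and $W\mathbb 1=\mathbb 1$. Its remaining eigenvalues $\lambda_2,\dots,\lambda_n$ satisfy $\rho:=\max_{j\ge2}|\lambda_j|<1$.

**A.4** With $h=\frac1n\sum_ih_i$, we have $\frac1n\sum_i\|\nabla h_i(x)-\nabla h(x)\|^2\le b^2$ for all $x$.

The case $M=0$ is the setting of [1]. The case $h_i=0$, $b=0$ is the Lipschitz weakly convex setting of [12]. We also use
$$\chi=\frac1n\sum_{j\ge2}\frac{\lambda_j^2}{1-\lambda_j^2}\le\frac1{1-\rho},\qquad \omega=\frac{\operatorname{tr}W}{n}\le1 .$$

**Network topology.** The nodes form a connected undirected graph that supports $W$. In one *round*, each node makes at most one query and then exchanges messages with its neighbors.

Let $\mathcal B_i(\tau)$ be the set of nodes within distance $\tau$ of node $i$, and let $V(\tau)=\min_i|\mathcal B_i(\tau)|$. Radii are integers. The graph is *$\kappa$-balanced* if $|\mathcal B_i(\tau)|\le\kappa V(\tau)$ for all $i,\tau$. Vertex-transitive graphs, such as rings, tori and hypercubes, have $\kappa=1$. Paths and square meshes have $\kappa=O(1)$.

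**Stationarity.** As in [9], we use the Moreau envelope $\varphi(x)=\min_y\{f(y)+2L\|y-x\|^2\}$. Our error measure is
$$\mathcal G_T=\frac1T\sum_{k=0}^{T-1}\mathbb E\big[\|\nabla\varphi(\bar x^k)\|^2+L^2\|\Pi\mathbf x^k\|^2\big].$$
Since $\nabla\varphi$ is $12L$-Lipschitz, a uniformly chosen local model satisfies $\mathbb E\|\nabla\varphi(x_i^k)\|^2\lesssim\mathcal G_T$. If $M=0$, then $\|\nabla f(x)\|\le\frac54\|\nabla\varphi(x)\|$, so $\mathcal G_T$ also controls the measure used in [1].

**DecentLaM.** Let $\tilde{\mathbf g}^k$ collect the stochastic subgradients at the local models $\mathbf x^k$. Starting from $\mathbf m^0=0$, the algorithm of [1] computes
$$\mathbf d^k=\tfrac1\gamma\big[\mathbf x^k-W(\mathbf x^k-\gamma\tilde{\mathbf g}^k)\big],\qquad \mathbf m^{k+1}=\beta\mathbf m^k+\mathbf d^k,\tag{2}$$
and takes the heavy-ball step
$$\mathbf x^{k+1}=\mathbf x^k-\gamma\mathbf m^{k+1}.\tag{H}$$

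## 4. Non-smoothness Incurs a First-Order Inconsistency Bias

With exact gradients $\mathbf g$, the fixed points of DecentLaM and of DmSGD solve
$$\mathbf x=W(\mathbf x-\gamma'\mathbf g).\tag{3}$$
Here $\gamma'=\gamma$ for DecentLaM and $\gamma'=\gamma/(1-\beta)$ for DmSGD [1]. For smooth losses the resulting bias is quadratic in $\gamma'$. Without smoothness it can be linear.

**Proposition 1.** *Suppose $Ws=\rho s$ for some $s\in\{\pm1\}^n$, with $\rho>0$. Let $M>0$ and $0<\gamma'L\le(1-\rho)/2$. There are losses satisfying A.1 and A.4 with $b=2M$, and a solution of (3), such that*
$$\|\nabla\varphi(\bar x)\|^2=\frac{2\rho\gamma'LM^2}{1-\rho}.$$

Both methods make progress at the effective learning rate $\gamma/(1-\beta)$. The bias of DmSGD is proportional to that rate, so it places the spectral gap in the leading term. DecentLaM can hold the effective rate fixed while decreasing $\gamma$, by taking $\beta$ close to one. This is the regime that the hypotheses of (1) exclude.

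## 5. Improving the Leading Term

**Nesterov momentum.** With heavy-ball momentum close to one, jumps in the subgradient can excite weakly damped oscillations between nodes. To damp them, we keep (2) and use the Nesterov option of the momentum optimizer:
$$\mathbf x^{k+1}=\mathbf x^k-\gamma(\mathbf d^k+\beta\mathbf m^{k+1}).\tag{N}$$
The communication cost is unchanged. For this option we require $W\succeq0$, which can be arranged by passing to $(I+W)/2$.

**Regional batches.** Fix $\tau\ge1$ and choose a maximal set of centers at pairwise distance greater than $2\tau$. Their $\tau$-balls are disjoint, so there are at most $n/V(\tau)$ centers. Breadth-first search from the centers partitions the nodes into trees of depth at most $2\tau$. Let $J$ be the orthogonal projector that averages within each tree, and put
$$W_\tau=J\,\frac{I+W}2\,J .$$
This matrix is symmetric and positive semidefinite, and it fixes $\mathbb 1$. For $u\perp\mathbb 1$ we have $Ju\perp\mathbb 1$, so $u^\top W_\tau u\le\frac{1+\rho}2\|u\|^2$. Its trace is at most the rank of $J$. Hence
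$$1-\rho(W_\tau)\ge\frac{1-\rho}2,\qquad \omega(W_\tau)\le\frac1{V(\tau)}.\tag{4}$$

*Regional DecentLaM* is (2) and (N) with weight matrix $W_\tau$ and a batch of $\tau$ samples per node. Applying $J$ takes at most $4\tau$ rounds, by summing up each tree and broadcasting back. One iteration therefore takes at most $\tau+8\tau+1\le10\tau$ rounds. Every message is a single vector.

## 6. Convergence Analysis of DecentLaM

Both upper bounds have the same inconsistency bias, which does not involve $\beta$:
$$\mathcal I=\frac{\gamma^2L^2b^2}{(1-\rho)^2}+\frac{\gamma LM(M+b)}{1-\rho}.$$

### 6.1 Arbitrary momentum

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Assume A.1–A.4, and let $\beta\in[0,1)$ and $0<\gamma L\le c\min\{(1-\beta)^2,1-\rho\}$. Then for all $T\ge1$, DecentLaM with option (H) satisfies*
$$\mathcal G_T\lesssim\frac{(1-\beta)\Delta}{\gamma T}+\frac{\gamma L\sigma^2}{n(1-\beta)}+\frac{\gamma^2L^2\sigma^2\chi}{1-\beta}+\mathcal I+\gamma LM\Big(\frac{M}{(1-\beta)^2}+\sigma\sqrt{\frac{\chi}{1-\beta}}\Big).$$
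*The same bound holds for option (N) if $W\succeq0$. (Proof in Appendix E.)*

Under the hypotheses of [1, Theorem 1] we have $M=0$ and $\beta\le1/4$. Theorem 1 then gives (1), up to the absolute constant in the learning-rate condition.

**Corollary 1.** *Assume A.1–A.4 and use option (H).*

*(a) If $M=0$ and $\sigma>0$, then for every fixed $\beta\in[0,1)$ and all large $T$, a suitable $\gamma$ gives $\mathcal G_T\lesssim\sigma\sqrt{L\Delta/(nT)}$.*

*(b) Let $G^2=M^2+b^2+\sigma^2$ and $\epsilon^2\le\min\{G^2,L\Delta\}$. Suitable $\gamma,\beta$ give $\mathcal G_T\le\epsilon^2$ with $T\lesssim L\Delta G^2/(\sqrt{1-\rho}\,\epsilon^4)$.*

### 6.2 Nesterov momentum

**Theorem 2.** *Assume A.1–A.4 and $W\succeq0$. Let $\beta\in[0,1)$ and $0<\gamma L\le\frac14\min\{(1-\beta)^2,1-\rho\}$. Then for all $T\ge1$, option (N) satisfies*
$$\mathcal G_T\lesssim\underbrace{\frac{1-\beta}{T}\Big(\frac\Delta\gamma+\frac{(M+b)^2}{1-\rho}\Big)}_{\text{convergence rate}}+\underbrace{\frac{\gamma L(M^2+\omega\sigma^2)}{1-\beta}}_{\text{non-smoothness and noise}}+\underbrace{\mathcal I}_{\text{inconsistency bias}}.$$
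*(Proof in Appendix F.)*

**Corollary 2.** *Assume A.1–A.4, $W\succeq0$ and $\epsilon^2\le L\Delta$. With suitable $\gamma,\beta$, option (N) reaches $\mathcal G_T\le\epsilon^2$ with*
$$T\lesssim\frac{L\Delta(M^2+\omega\sigma^2)}{\epsilon^4}+\frac{L\Delta(M+b+\epsilon)}{\sqrt{1-\rho}\,\epsilon^3}.$$

**Corollary 3.** *Assume A.1–A.4 and $\epsilon^2\le L\Delta$, and let $\tau$ attain the minimum in $\Gamma$. Regional DecentLaM reaches $\mathcal G_T\le\epsilon^2$ within*
$$O\Big(\frac{L\Delta\,\Gamma}{\epsilon^4}+\frac{\tau L\Delta(M+b+\epsilon)}{\sqrt{1-\rho}\,\epsilon^3}\Big)$$
*rounds. If $M>0$ and $\epsilon\le\sqrt{1-\rho}\,M^2/(M+b)$, this is $O(L\Delta\Gamma/\epsilon^4)$.*

### 6.3 A matching lower bound

An algorithm started at $0$ is *zero-respecting* if each node's queries and messages use only coordinates that were nonzero in an oracle answer or message it has already received. The output may use any coordinate seen by any node. This is the standard class for decentralized lower bounds [5, 6], and it contains all the methods above. We allow randomization and messages of any length.

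**Theorem 3.** *There is an absolute constant $c'>0$ with the following property. Let the graph be $\kappa$-balanced, and let $L,\Delta,M>0$ and $\sigma\ge0$. For every sufficiently small $\epsilon$ there are a dimension $d$, identical losses $f_1=\dots=f_n$ and oracles satisfying A.1, A.2 and A.4 with $b=0$, such that every zero-respecting algorithm whose output obeys $\mathbb E\|\nabla\varphi(x)\|^2\le\epsilon^2$ needs at least*
$$\frac{c'}{\kappa^2}\cdot\frac{L\Delta\,\Gamma}{\epsilon^4}$$
*rounds. (Proof in Appendix G.)*

For bounded $\kappa$ and small $\epsilon$, the optimal number of rounds is therefore $\Theta(L\Delta\Gamma/\epsilon^4)$. In particular,
$$\Gamma\asymp M^2+\frac{\sigma^2}n+\begin{cases}M\sigma&\text{on a ring or path},\\ M^{4/3}\sigma^{2/3}&\text{on a square mesh or torus},\\ 0&\text{on the complete graph}.\end{cases}$$

**Remark 1.** If $M=0$, then $\Gamma=\sigma^2/n$ on every graph, which is the usual linear speedup. If $0<M\le\sigma$, the speedup on a ring stops at $n\asymp\sigma/M$ nodes, compared with $\sigma^2/M^2$ on the complete graph. A longer run does not remove this difference. Data heterogeneity, by contrast, costs at most a constant factor in the leading term.

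### 6.4 Comparison with existing methods

The table lists the coefficient of $L\Delta/\epsilon^4$ in the number of rounds. The first row is read off from [12, Theorem III.2], which is stated for exact subgradients. The second row averages over a spanning tree and uses a batch size equal to the diameter.

| Method | General graph | Ring |
|---|---|---|
| Decentralized subgradient [12] | $G^2/(1-\rho)^2$ | $n^4G^2$ |
| Subgradient method [9], global averaging | $\mathrm{diam}\cdot M^2+\sigma^2/n$ | $nM^2+\sigma^2/n$ |
| DecentLaM (H), Corollary 1 | $G^2/\sqrt{1-\rho}$ | $nG^2$ |
| DecentLaM (N), Corollary 2 | $M^2+\omega\sigma^2$ | $M^2+\sigma^2$ |
| **Regional DecentLaM, Corollary 3** | $\Gamma$ | $M^2+M\sigma+\sigma^2/n$ |
| **Lower bound, Theorem 3** | $\Gamma/\kappa^2$ | $M^2+M\sigma+\sigma^2/n$ |

On a ring with $\sigma^2=nM^2$, we have $\Gamma\asymp\sqrt n\,M^2$. This is a factor $\sqrt n$ below both global averaging and the network-free coefficient $M^2+\sigma^2$.

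## 7. Conclusion

The non-convex guarantee of DecentLaM holds for arbitrary momentum and extends to non-smooth weakly convex losses. With Nesterov momentum and regional batches, its leading term is optimal among zero-respecting algorithms on balanced graphs. We have not determined the optimal coefficient on strongly unbalanced graphs, nor whether option (H) can attain $\Gamma$.

## A. Preliminary

**Notation.** Put $\theta=1-\beta$, $p=1-\rho$ and $\eta=\gamma/\theta$. Let $F(\mathbf x)=\frac1n\sum_if_i(x_i)$, and write $\mathbf g\in\partial F(\mathbf x)$ when $g_i\in\partial f_i(x_i)$ for all $i$.

Let $\mathbb E_k$ be the expectation conditional on everything before iteration $k$. By A.2, $\tilde{\mathbf g}^k=\mathbf g^k+\boldsymbol\zeta^k$ with $\mathbf g^k\in\partial F(\mathbf x^k)$. The rows of $\boldsymbol\zeta^k$ are conditionally independent and centered, with variance at most $\sigma^2$.

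For a random sequence $u$, put $\|u\|_T^2=\frac1T\sum_{k=0}^{T-1}\mathbb E\|u^k\|^2$. All such quantities below are finite, because subgradients grow at most linearly.

**Weak convexity.** By A.1, for $g\in\partial f_i(x)$ and all $y$,
$$-L\|y-x\|^2\le f_i(y)-f_i(x)-\langle g,y-x\rangle\le\tfrac L2\|y-x\|^2+2M\|y-x\|.\tag{5}$$

**Moreau envelope.** The problem defining $\varphi(x)$ is $2L$-strongly convex. Let $\hat x$ be its minimizer. We use the following standard facts [9], [12, Lemma II.8]:

- $\nabla\varphi(x)=4L(x-\hat x)\in\partial f(\hat x)$ and $\inf f\le\varphi\le f$.
- The map $x\mapsto\hat x$ is $2$-Lipschitz, so $\nabla\varphi$ is $12L$-Lipschitz.

Strong convexity gives the first inequality below. Using $\hat x$ as a candidate in $\varphi(x')$ gives the second.
$$f(x)-f(\hat x)\ge3L\|x-\hat x\|^2,\qquad \varphi(x')\le\varphi(x)+\langle\nabla\varphi(x),x'-x\rangle+2L\|x'-x\|^2.\tag{6}$$

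**Lemma 1.** *Let $\mathbf g\in\partial F(\mathbf x)$, $z\in\mathbb R^d$ and $\delta=\|\mathbf x-\mathbb 1z^\top\|$.*

*(a) $\langle\nabla\varphi(z),\bar g\rangle\ge\frac14\|\nabla\varphi(z)\|^2-10L^2\delta^2-8LM\delta$.*

*(b) $\|\bar g\|\le\frac54\|\nabla\varphi(z)\|+L\delta+2M$.*

*(c) Let $\mathbf a(x)$ have rows $\nabla h_i(x)-\nabla h(x)$. Then $\mathbf a$ is $L$-Lipschitz, $\|\mathbf a(x)\|\le b$, and $\|\Pi\mathbf g-\mathbf a(\bar x)\|\le L\|\Pi\mathbf x\|+M$.*

*Proof.* (a) At the point $x_i$, apply the left side of (5) with $y=\hat z$ and the right side with $y=z$. Subtract, use $\|\hat z-x_i\|^2\le2\|\hat z-z\|^2+2\|z-x_i\|^2$, and average over $i$:
$$\langle\bar g,z-\hat z\rangle\ge f(z)-f(\hat z)-2L\|z-\hat z\|^2-\tfrac52L\delta^2-2M\delta.$$
Insert (6) and multiply by $4L$.

(b) Combine $\|\nabla\varphi(z)-\nabla h(\hat z)\|\le M$ with $\|\bar g-\nabla h(\hat z)\|\le L\delta+L\|z-\hat z\|+M$.

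(c) The matrix $\mathbf a(x)$ is the projection under $\Pi$ of the matrix with rows $\nabla h_i(x)$. Also $\|g_i-\nabla h_i(\bar x)\|\le L\|x_i-\bar x\|+M$. The claims follow from A.1, A.4 and the non-expansiveness of $\Pi$. ∎

## B. Reformulation of DecentLaM

Put $\mathbf v^k=-\gamma\mathbf m^k$, $\mathbf y^{-1}=\mathbf y^0=\mathbf x^0$ and $\mathbf y^{k+1}=\mathbf y^k+\mathbf v^{k+1}$. By (2),
$$\mathbf v^{k+1}=\beta\mathbf v^k+W(\mathbf x^k-\gamma\tilde{\mathbf g}^k)-\mathbf x^k.$$
Induction on $k$ gives
$$\text{(H):}\quad\mathbf x^k=\mathbf y^k,\qquad\mathbf y^{k+1}=W(\mathbf y^k-\gamma\tilde{\mathbf g}^k)+\beta\mathbf v^k,\tag{7}$$
$$\text{(N):}\quad\mathbf x^k=\mathbf y^k+\beta\mathbf v^k,\qquad\mathbf y^{k+1}=W(\mathbf x^k-\gamma\tilde{\mathbf g}^k).\tag{8}$$
As in [1, 10], define $\mathbf z^k=\mathbf y^k+\frac\beta\theta\mathbf v^k$. For both options, $\mathbf z^k-\mathbf x^k$ is $\mathbf v^k$ times a scalar in $[0,1/\theta]$, and
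$$\bar v^{k+1}=\beta\bar v^k-\gamma(\bar g^k+\bar\zeta^k),\qquad\bar z^{k+1}=\bar z^k-\eta(\bar g^k+\bar\zeta^k).\tag{9}$$

## C. Limiting Bias (Proof of Proposition 1)

Put $a=\gamma'\rho M/p$ and $e=\sqrt{2LMa}$, so that $e\le M$. On $\mathbb R^2$ let
$$h_i(y,t)=2Ms_iy,\qquad r_i(y,t)=\max\{M|y|,e|t|\}.$$
Since $s\perp\mathbb 1$, we have $f=r_1$ and $b=2M$.

Take $x_i=(-s_ia,\ e/(4L))$. Because $e^2/(4L)=Ma/2<Ma$, the function $f_i$ is differentiable at $x_i$, with gradient $(Ms_i,0)$. Equation (3) reduces to $a=\rho(a+\gamma'M)$, which holds. Finally, $4L\bar x=(0,e)\in\partial f(0)$. Hence the proximal point of $\bar x$ is $0$, and $\|\nabla\varphi(\bar x)\|^2=e^2$. ∎

## D. Fundamental Supporting Lemmas

This appendix covers both options, with $W\succeq0$ for option (N). Put
$$Z=\|\nabla\varphi(\bar z)\|_T,\quad A=\|\bar g\|_T,\quad X=\|\Pi\mathbf x\|_T,\quad U=\|\bar v\|_T/\theta,\quad D=X+U.$$

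### D.1 Descent lemma

**Lemma 2.** *We have*
$$\tfrac14Z^2\le\frac\Delta{\eta T}+10L^2D^2+8LMD+2\eta L\Big(A^2+\frac{\sigma^2}n\Big),\tag{10}$$
$$A\le\tfrac54Z+LD+2M,\qquad U\le\frac\gamma{\theta^2}\Big(A+\sigma\sqrt{\theta/n}\Big).\tag{11}$$

*Proof.* By (6) and (9),
$$\mathbb E_k\varphi(\bar z^{k+1})\le\varphi(\bar z^k)-\eta\langle\nabla\varphi(\bar z^k),\bar g^k\rangle+2L\eta^2\big(\|\bar g^k\|^2+\sigma^2/n\big).$$
Apply Lemma 1(a) with $z=\bar z^k$, for which $\delta\le\|\Pi\mathbf x^k\|+\|\bar v^k\|/\theta$. Summing over $k$ and using Jensen's inequality gives (10). Lemma 1(b) gives the bound on $A$.

By (9), $\bar v^k=-\gamma\sum_{j<k}\beta^{k-1-j}(\bar g^j+\bar\zeta^j)$. Young's convolution inequality bounds the subgradient part by $\gamma A/\theta$ in $\|\cdot\|_T$. Orthogonality of martingale differences bounds the noise part by $\gamma\sigma/\sqrt{n\theta}$. ∎

### D.2 Consensus lemma

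We first study a single eigenvector of $W$. For $|\lambda|\le\rho$ and $\beta'\in[0,\beta]$, consider
$$e^{k+1}=(\lambda+\beta')e^k-\beta'e^{k-1}+u^k,\qquad e^0=e^{-1}=0.\tag{12}$$
Write its solution as $e^k=\sum_{j<k}\phi_{k-j}u^j$, where $\phi_0=0$ and $\phi_1=1$.

**Lemma 3.**

*(a) $\sum_j\phi_j^2\le2/(\theta(1-\lambda^2))$.*

*(b) If $u^k=u^0$ for all $k$, then $\|e^k\|\le3\|u^0\|/p$.*

*(c) If $u$ is finitely supported and $u^{-1}=0$, then*
$$\|e\|_{\ell^2}\le\Big(\frac2p+\frac2{\theta\sqrt p}\Big)\|u\|_{\ell^2},\qquad\|e\|_{\ell^2}\le\frac2p\|u\|_{\ell^2}+\frac4{\theta p}\|(u^k-u^{k-1})_k\|_{\ell^2}.$$

*Proof.* Put $\mu=\lambda+\beta'$. Since $\beta'<1$ and $|\mu|<1+\beta'$, both characteristic roots lie in the open unit disc. Thus $\phi_j$ decays geometrically.

(a) Let $S_0=\sum_j\phi_j^2$ and $S_1=\sum_j\phi_j\phi_{j+1}$. For $j\ge1$ we have $\phi_{j+1}=\mu\phi_j-\beta'\phi_{j-1}$. Multiplying by $\phi_j$ and summing gives $(1+\beta')S_1=\mu S_0$. Squaring and summing gives $S_0-1=(\mu^2+\beta'^2)S_0-2\mu\beta'S_1$. Hence
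$$S_0=\frac{1+\beta'}{(1-\beta')(1-\lambda)(1+\lambda+2\beta')}\le\frac2{\theta(1-\lambda^2)}.$$

(b) It suffices to take the scalar input $u^k=1$. Then $t_k=1-(1-\lambda)e^k$ solves the homogeneous recursion, with $t_0=t_{-1}=1$. Put
$$Q_k=(1+\lambda+2\beta')(t_k-t_{k-1})^2+(1-\lambda)(t_k+t_{k-1})^2.$$
Multiplying the recursion by $t_{k+1}-t_{k-1}$ gives $Q_{k+1}-Q_k=-2(1-\beta')(t_{k+1}-t_{k-1})^2$. So $Q_k\le Q_0=4(1-\lambda)$, and $|t_k|\le1+\sqrt{(1-\lambda)/(1+\lambda)}$. It follows that
$$|e^k|\le\frac2{1-\lambda}+\frac1{\sqrt{1-\lambda^2}}\le\frac3p.$$

(c) The transfer function of (12) at frequency $t$ is $1/\Lambda(t)$, where
$$\Lambda(t)=(1+\beta')\cos t-\beta'-\lambda+\mathrm i(1-\beta')\sin t.$$
Suppose $\sin^2t\le p/4$, so that $|\cos t|\ge1-p/4$. If $\cos t>0$, then $\operatorname{Re}\Lambda\ge1-\lambda-p/2\ge p/2$. If $\cos t<0$, then $-\operatorname{Re}\Lambda\ge1+\lambda-p/2\ge p/2$.

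Otherwise $|\Lambda|\ge\theta\sqrt p/2$ and $|1-\exp(-\mathrm it)|\ge|\sin t|\ge\sqrt p/2$. In this case
$$\frac1{|\Lambda|}\le\frac2{\theta\sqrt p}\le\frac{4|1-\exp(-\mathrm it)|}{\theta p}.$$
Parseval's identity gives both claims. ∎

**Lemma 4.** *We have*
$$X\lesssim\gamma\sigma\sqrt{\frac\chi\theta}+\frac{\gamma b}p+\frac{\gamma L}pU+\gamma\Big(\frac1p+\frac1{\theta\sqrt p}\Big)(LX+M).$$

*Proof.* By (7) and (8), $X\le3\|\Pi\mathbf y\|_T$. Consider the component of $\mathbf y^k$ along a unit eigenvector with eigenvalue $\lambda_j$, $j\ge2$. It obeys (12), with $\beta'=\beta$ for (H) and $\beta'=\beta\lambda_j$ for (N). Its input is $-\gamma\lambda_j$ times the corresponding component of $\Pi\tilde{\mathbf g}^k$.

Write $\mathbf a^k=\mathbf a(\bar x^k)$ and split
$$\Pi\tilde{\mathbf g}^k=\Pi\boldsymbol\zeta^k+(\Pi\mathbf g^k-\mathbf a^k)+\mathbf a^0+(\mathbf a^k-\mathbf a^0).$$
By linearity, it suffices to bound the four responses in $\|\cdot\|_T$. Inputs at times $k\ge T$ do not affect this norm, so we may choose them freely. Lemma 3(c) is applied pathwise.

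1. Each component of the noise is a martingale difference sequence with variance at most $\sigma^2$. By Lemma 3(a), the first response is at most $\gamma\sigma\sqrt{2\chi/\theta}$.
2. Set the second input to zero for $k\ge T$. Lemma 1(c) and the first bound of Lemma 3(c) give $\gamma\big(\frac2p+\frac2{\theta\sqrt p}\big)(LX+M)$.
3. By Lemma 3(b), the third response is at most $3\gamma b/p$.
4. The fourth input vanishes at $k=0$ and has norm at most $2b$. Reflect it about $k=T-1$ and set it to zero after $k=2T-2$. Its squared $\ell^2$ norm is then at most $8Tb^2$. The squared $\ell^2$ norm of its increments is at most
$$2L^2\sum_{1\le k<T}\|\bar x^k-\bar x^{k-1}\|^2\le18L^2\sum_{k<T}\|\bar v^k\|^2.$$
By the second bound of Lemma 3(c), the response is $\lesssim\gamma b/p+\gamma LU/p$. ∎

## E. Convergence Analysis for Arbitrary Momentum

**Proof of Theorem 1.** Put
$$\alpha=\frac{\gamma L}{\min\{\theta^2,p\}}\le c,\qquad R_1=\frac{\gamma L\sigma}{\theta^{3/2}\sqrt n},\qquad R_2=\gamma L\sigma\sqrt{\frac\chi\theta}+\frac{\gamma Lb}p.$$
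Both $\eta L$ and $\gamma L/(\theta\sqrt p)$ are at most $\alpha$. By (11) and Lemma 4,
$$LD\lesssim\alpha(Z+LD+M)+R_1+R_2.$$
For small $c$, the term $\alpha LD$ can be absorbed, so
$$LD\lesssim\alpha(Z+M)+R_1+R_2.\tag{13}$$

Insert (11) and (13) into (10), and use $2MZ\le M^2+Z^2$:
$$Z^2\lesssim\frac\Delta{\eta T}+\frac{\eta L\sigma^2}n+\alpha(Z^2+M^2)+R_1^2+R_2^2+M(R_1+R_2).$$
We have $R_1^2\le\alpha\,\eta L\sigma^2/n$, and hence $MR_1\le\alpha M^2+\eta L\sigma^2/n$. Absorb $\alpha Z^2$, decreasing $c$ if necessary, and use (13) again:
$$Z^2+L^2D^2\lesssim\frac\Delta{\eta T}+\frac{\eta L\sigma^2}n+\alpha M^2+R_2^2+MR_2.$$
Since $\nabla\varphi$ is $12L$-Lipschitz, $\mathcal G_T\lesssim Z^2+L^2D^2$. Expanding $R_2$ and using $\alpha\le\gamma L(\theta^{-2}+p^{-1})$ gives the theorem. ∎

**Proof of Corollary 1.** (a) Take $\gamma=\theta\sqrt{n\Delta/(L\sigma^2T)}$, which is admissible for large $T$. The first two terms of the bound have the stated size, and the others decay as $1/T$.

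(b) Take $\theta=\sqrt p$. Theorem 1 gives $\mathcal G_T\lesssim\sqrt p\,\Delta/(\gamma T)+\gamma LG^2/p$. Let $\gamma$ be a small constant times $p\epsilon^2/(LG^2)$, and let $T$ be a large constant times $\sqrt p\,\Delta/(\gamma\epsilon^2)$. ∎

## F. Convergence Analysis for Nesterov Momentum

We use the penalty interpretation of [1], in a form that allows singular $W$. Let $\mathcal R$ be the space of matrices whose columns lie in the range of $W$. It contains every consensual matrix $\mathbb 1x^\top$. By (8), it also contains $\mathbf x^k,\mathbf y^k,\mathbf z^k$.

Let $B=W^\dagger(I-W)\succeq0$, where $W^\dagger$ is the pseudo-inverse, and write $\|\mathbf u\|_B^2=\langle\mathbf u,B\mathbf u\rangle$. Then $B\mathbb 1=0$, and $\|\mathbf u\|_B^2\ge p\|\Pi\mathbf u\|^2$ on $\mathcal R$. On $\mathcal R$ define
$$\Phi(\mathbf u)=F(\mathbf u)+\frac1{2\gamma}\|\mathbf u\|_B^2,\qquad\Psi(\mathbf z)=\min_{\mathbf u\in\mathcal R}\{\Phi(\mathbf u)+2L\|\mathbf u-\mathbf z\|^2\}.$$
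The function $\Phi+L\|\cdot\|^2$ is convex. Let $\hat{\mathbf z}$ be the unique minimizer in $\Psi(\mathbf z)$.

With $e=\|\Pi\mathbf u\|$, assumptions A.1 and A.4 give
$$\Phi(\mathbf u)\ge f(\bar u)-(M+b)e-\frac L2e^2+\frac p{2\gamma}e^2\ge\inf f-\frac{\gamma(M+b)^2}p.$$
Also $\inf\Phi\le\Psi\le\Phi$. So both $\Phi$ and $\Psi$ start within $\Delta'=\Delta+\gamma(M+b)^2/p$ of their infimum. Put $S=4M^2+\omega\sigma^2$.

### F.1 Descent lemma for the penalized problem

**Lemma 5.** *For every $\mathbf u\in\mathcal R$ determined before iteration $k$,*
$$\mathbb E_k\Big[\Phi(\mathbf y^{k+1})+\frac1{2\gamma}\|\mathbf y^{k+1}-\mathbf u\|^2\Big]\le\Phi(\mathbf u)+\Big(\frac1{2\gamma}+L\Big)\|\mathbf x^k-\mathbf u\|^2+\gamma S.$$

*Proof.* On $\mathcal R$ we have $I+B=W^\dagger$. Thus by (8), $\mathbf y^{k+1}$ minimizes the $\frac1\gamma$-strongly convex function
$$\mathbf u\mapsto\langle\tilde{\mathbf g}^k,\mathbf u\rangle+\tfrac1{2\gamma}\|\mathbf u\|_B^2+\tfrac1{2\gamma}\|\mathbf u-\mathbf x^k\|^2$$
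over $\mathcal R$. With $\delta=\|\mathbf y^{k+1}-\mathbf x^k\|$, this gives
$$\langle\tilde{\mathbf g}^k,\mathbf y^{k+1}-\mathbf u\rangle+\tfrac1{2\gamma}\big(\|\mathbf y^{k+1}\|_B^2-\|\mathbf u\|_B^2+\delta^2+\|\mathbf y^{k+1}-\mathbf u\|^2-\|\mathbf x^k-\mathbf u\|^2\big)\le0.$$
The two sides of (5), applied at $\mathbf x^k$, give
$$F(\mathbf y^{k+1})-F(\mathbf u)\le\langle\mathbf g^k,\mathbf y^{k+1}-\mathbf u\rangle+\tfrac L2\delta^2+2M\delta+L\|\mathbf x^k-\mathbf u\|^2.$$
Add the two inequalities. The terms in $\delta$ are at most $-\delta^2/(4\gamma)+2M\delta\le4\gamma M^2$. The remaining noise term has conditional expectation
$$\mathbb E_k\langle\boldsymbol\zeta^k,\mathbf u-\mathbf y^{k+1}\rangle=\gamma\,\mathbb E_k\langle\boldsymbol\zeta^k,W\boldsymbol\zeta^k\rangle=\frac\gamma n\sum_iw_{ii}\,\mathbb E_k\|\zeta_i^k\|^2\le\gamma\omega\sigma^2.\qquad∎$$

**Lemma 6.** *We have*
$$\frac{L^2}{\theta^2}\|\mathbf v\|_T^2+L^2\|\mathbf z-\hat{\mathbf z}\|_T^2\lesssim\frac{\theta\Delta'}{\gamma T}+\frac{\gamma LS}\theta.$$

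*Proof.* Take $\mathbf u=\mathbf y^k$ in Lemma 5, and note that $\beta^2(1+2\gamma L)\le1-\theta/2$. Summing over $k$ gives
$$\frac\theta{4\gamma}\|\mathbf v\|_T^2\le\frac{\Delta'}T+\gamma S.\tag{14}$$
Since $4\gamma L\le\theta^2$, this bounds the first term.

Next take $\mathbf u=\beta\mathbf y^k+\theta\hat{\mathbf z}^k$. Then
$$\mathbf x^k-\mathbf u=\theta(\mathbf z^k-\hat{\mathbf z}^k),\qquad\mathbf y^{k+1}-\mathbf u=\theta(\mathbf z^{k+1}-\hat{\mathbf z}^k).$$
Weak convexity of $\Phi$, followed by strong convexity of the problem defining $\Psi(\mathbf z^k)$, gives
$$\begin{aligned}\Phi(\mathbf u)&\le\beta\Phi(\mathbf y^k)+\theta\big[\Phi(\hat{\mathbf z}^k)+L\|\mathbf y^k-\hat{\mathbf z}^k\|^2\big]\\&\le\Phi(\mathbf y^k)+2L\theta\|\mathbf y^k-\mathbf z^k\|^2-2L\theta\|\mathbf z^k-\hat{\mathbf z}^k\|^2.\end{aligned}$$
Using $\hat{\mathbf z}^k$ as a candidate in $\Psi(\mathbf z^{k+1})$ gives
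$$\Psi(\mathbf z^{k+1})-\Psi(\mathbf z^k)\le2L\big(\|\mathbf z^{k+1}-\hat{\mathbf z}^k\|^2-\|\mathbf z^k-\hat{\mathbf z}^k\|^2\big).$$
Hence the Lyapunov function $\mathcal L^k=\Phi(\mathbf y^k)+\frac{\theta^2}{4\gamma L}\Psi(\mathbf z^k)$ satisfies
$$\mathbb E_k\mathcal L^{k+1}\le\mathcal L^k-L\theta\|\mathbf z^k-\hat{\mathbf z}^k\|^2+\frac{2L}\theta\|\mathbf v^k\|^2+\gamma S.$$
Sum over $k$, and use (14) and $4\gamma L\le\theta^2$:
$$L\theta\|\mathbf z-\hat{\mathbf z}\|_T^2\le\Big(3+\frac{\theta^2}{4\gamma L}\Big)\frac{\Delta'}T+3\gamma S\le\frac{\theta^2\Delta'}{\gamma LT}+3\gamma S.$$
Multiplying by $L/\theta$ bounds the second term. ∎

### F.2 Proof of Theorem 2

Fix $k$, and put $\mathbf u=\hat{\mathbf z}^k$, $\mathbf s=4L(\mathbf z^k-\mathbf u)$ and $e=\|\Pi\mathbf u\|$. By optimality of $\mathbf u$, there is $\mathbf g\in\partial F(\mathbf u)$ with
$$\langle\mathbf g+\gamma^{-1}B\mathbf u-\mathbf s,\mathbf w\rangle=0\qquad\text{for all }\mathbf w\in\mathcal R.$$
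Consensual choices of $\mathbf w$ give $\bar g=\bar s$. The choice $\mathbf w=\Pi\mathbf u$, together with Lemma 1(c), gives $pe^2/\gamma\le(\|\mathbf s\|+b+M+Le)e$. Therefore
$$e\le\frac{2\gamma}p(\|\mathbf s\|+M+b).$$
Since $\gamma L\le p/4$, it follows that $L^2e^2+LMe\lesssim\|\mathbf s\|^2+\mathcal I$.

Apply Lemma 1(a) with $\mathbf x=\mathbf u$ and $z=\bar u$, and then Young's inequality:
$$\|\nabla\varphi(\bar u)\|^2+L^2e^2\lesssim\|\bar s\|^2+L^2e^2+LMe\lesssim\|\mathbf s\|^2+\mathcal I.$$
Finally, $\|\mathbf x^k-\mathbf u\|\le\|\mathbf v^k\|/\theta+\|\mathbf z^k-\hat{\mathbf z}^k\|$. The Lipschitz property of $\nabla\varphi$ then gives
$$\|\nabla\varphi(\bar x^k)\|^2+L^2\|\Pi\mathbf x^k\|^2\lesssim L^2\|\mathbf z^k-\hat{\mathbf z}^k\|^2+\frac{L^2}{\theta^2}\|\mathbf v^k\|^2+\mathcal I.$$
Average over $k$ and apply Lemma 6. ∎

### F.3 Proof of Corollaries 2 and 3

Take $\gamma=\theta^2/(4L)$ and
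$$\theta=\min\Big\{\sqrt p,\ \frac{c_1\epsilon^2}{M^2+\omega\sigma^2},\ \frac{c_1\epsilon\sqrt p}{M+b}\Big\},\qquad T=\Big\lceil\frac{L\Delta}{c_1\theta\epsilon^2}\Big\rceil,$$
where $c_1\le1$ and entries with a zero denominator are omitted. Then $\theta^2\le p$ and $\theta T\ge1$. Theorem 2 gives
$$\mathcal G_T\lesssim\frac{L\Delta}{\theta T}+\theta(M^2+\omega\sigma^2)+\frac{\theta^2(M+b)^2}p\lesssim c_1\epsilon^2.$$
A small absolute constant $c_1$ proves Corollary 2.

For Corollary 3, apply this result to $W_\tau$ with variance $\sigma^2/\tau$, use (4), and multiply by $10\tau$ rounds per iteration. Its last claim follows from $\Gamma\ge\tau M^2$. ∎

## G. Lower Bound (Proof of Theorem 3)

We construct a function whose coordinates must be discovered in $H\asymp L\Delta M^2/(\kappa^2\epsilon^4)$ successive steps. We then show that noise and communication delay make each step cost $\Omega(\Gamma/M^2)$ rounds on average.

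### G.1 The hard function

Fix integers $N,m\ge1$. A point $y\in\mathbb R^{3mN}$ consists of $N$ blocks $(y_{j,l})_{l\le3m}$. Put $w_0=1$ and
$$u_j=\frac1{\sqrt m}\sum_{l\le m}y_{j,l},\qquad w_j=\frac1{\sqrt m}\sum_{l>2m}y_{j,l}\qquad(1\le j\le N).$$
The gradients of these $2N$ linear forms are orthonormal.

**Smooth part.** Let $\varsigma(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Define
$$\psi(w,u)=\tfrac12\min\{u,0\}^2-\varsigma(w)\,\varsigma\Big(\frac{u+2}4\Big),\qquad h^\circ(y)=\sum_{j=1}^N\psi(w_{j-1},u_j).$$
We have $0\le\varsigma'\le3/2$, $|\varsigma''|\le6$, and $\varsigma'\ge9/8$ on $[1/4,3/4]$. These bounds give the following properties.

- The function $h^\circ$ is $7$-smooth, $h^\circ(0)\le0$ and $h^\circ\ge-N$.
- Both partial derivatives of $\psi$ are nonpositive, and $\nabla\psi(0,0)=0$.
- If $w\ge1$ and $u\le1$, then $|\partial_u\psi(w,u)|>1/4$.

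**Non-smooth part.** Define
$$\pi_j(y)=\max\Big\{0,\ \max_{l>m}\Big(\frac{u_j}{\sqrt m}-y_{j,l}\Big)\Big\},\qquad r^\circ(y)=\sqrt{2m}\,\Big(\sum_j\pi_j(y)^2\Big)^{1/2}.$$
This function is convex, nonnegative and $2\sqrt m$-Lipschitz, and $r^\circ(0)=0$. It is unchanged when a constant is added to all coordinates of a block. Put $f^\circ=h^\circ+r^\circ$.

**Lemma 7.** *If $s\in\partial f^\circ(y)$ and $\|s\|\le1/7$, then $w_N>1$.*

*Proof.* Write $s=\nabla h^\circ(y)+\nu$ with $\nu\in\partial r^\circ(y)$. We have $\nabla h^\circ=\sum_j(a_j\nabla u_j+a_j'\nabla w_j)$ with $a_j,a_j'\le0$. The vector $\nu$ is orthogonal to the indicator of each block. So the inner product of $s$ with the normalized indicator of block $j$ is $(a_j+a_j')/\sqrt3$. Therefore
$$\|\nabla h^\circ\|^2=\sum_j(a_j^2+a_j'^2)\le\sum_j(a_j+a_j')^2\le3\|s\|^2<\frac1{16}.$$
In particular $\|\nu\|<1$.

Obtain $y'$ from $y$ by adding $\pi_j(y)$ to every $y_{j,l}$ with $l>m$. Then $r^\circ(y')=0$ and $\|y'-y\|=r^\circ(y)$. Convexity gives $r^\circ(y)\le\|\nu\|\,r^\circ(y)$, so $r^\circ(y)=0$. This implies $w_j\ge u_j$ for every $j$.

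If $w_{j-1}\ge1$, then $|a_j|<1/4$ forces $u_j>1$, and so $w_j>1$. Induction from $w_0=1$ completes the proof. ∎

Give coordinate $(j,l)$ the *level* $(j-1)m+\min\{m,\max\{l-m,0\}\}$. Let $\operatorname{lev}(y)$ be the largest level of a nonzero coordinate of $y$, with $\operatorname{lev}(0)=0$. Put $H=Nm$. If $\operatorname{lev}(y)<H$, then $w_N=0$.

**Lemma 8.** *Let $t=\operatorname{lev}(y)$. Then $\operatorname{lev}(\nabla h^\circ(y))\le t$. Moreover, there is a selection $\nu(y)\in\partial r^\circ(y)$ with $\operatorname{lev}(\nu(y))\le t+1$.*

*Proof.* The $j$-th term of $h^\circ$ involves only coordinates of level $(j-1)m$. If this level exceeds $t$, then $j\ge2$ and $w_{j-1}=u_j=0$, so the gradient of the term vanishes.

If $r^\circ(y)=0$, take $\nu=0$. Otherwise let $l_j$ be the smallest index attaining the inner maximum in $\pi_j$, and take
$$\nu=\sqrt{2m}\sum_j\frac{\pi_j}{\|\pi\|}\,\nabla\Big(\frac{u_j}{\sqrt m}-y_{j,l_j}\Big)\in\partial r^\circ(y).$$
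A block with $\pi_j>0$ is nonzero, so its first $m$ coordinates have level $(j-1)m\le t$. Suppose $(j,l_j)$ had level at least $t+2$. Then some index $l$ with $m<l<l_j$ would have level $t+1$. Both coordinates would be zero, contradicting the choice of $l_j$. ∎

**Scaling.** Put
$$\delta=14\epsilon,\qquad N=\Big\lfloor\frac{L\Delta}{7\delta^2}\Big\rfloor,\qquad m=\Big\lfloor\frac{M^2}{32\kappa^2\delta^2}\Big\rfloor.$$
We require $\epsilon$ to be small enough that $H=Nm\ge\log_2(2n)$. Give every node the loss
$$f(x)=\frac{7\delta^2}Lf^\circ(y),\qquad y=\frac{Lx}{7\delta}.$$
Its smooth part is $L$-smooth, and $f(0)-\inf f\le\Delta$. Its non-smooth part is convex, with squared Lipschitz constant at most $4\delta^2m\le M^2/(8\kappa^2)$.

We claim that
$$\operatorname{lev}(x)<H\quad\Longrightarrow\quad\|\nabla\varphi(x)\|>2\epsilon.\tag{15}$$
Otherwise $\nabla\varphi(x)\in\partial f(\hat x)$ has norm at most $\delta/7$. By Lemma 7, $w_N>1$ at the rescaled $\hat x$, while $w_N=0$ at the rescaled $x$. Then $\|\nabla\varphi(x)\|=4L\|x-\hat x\|>28\delta$, a contradiction.

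**Oracle.** Fix $q\in(0,1]$ and independent Bernoulli$(q)$ variables $\xi_{i,t}$. In round $t$, the oracle of node $i$ forms $\delta(\nabla h^\circ(y)+\nu(y))$ and multiplies its coordinates of level $\operatorname{lev}(y)+1$ by $\xi_{i,t}/q$. This oracle is unbiased. By Lemma 8 only the part $\delta\nu(y)$ is randomized, so the variance is at most
$$\frac{1-q}q\cdot\frac{M^2}{8\kappa^2}.\tag{16}$$

### G.2 Progress over the network

Let $\ell_i(t)$ be the largest level seen by node $i$ after round $t$, with $\ell_i(0)=0$. For a zero-respecting algorithm, Lemma 8 gives
$$\ell_i(t)\le\max_{j\in\mathcal B_i(1)}\big(\ell_j(t-1)+\xi_{j,t}\big).\tag{17}$$

**Lemma 9.** *Let $\tau\ge1$, $q=1/(8\kappa^2\tau V(4\tau))$ and $T\le\tau H$. The probability that some node sees level $H$ by round $T$ is at most $n2^{-H}$.*

*Proof.* Put $\bar V(s)=\max_i|\mathcal B_i(s)|$ and $K=\bar V(4\tau)/V(\tau)\ge1$. We first show that
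$$\bar V(k\tau)\le K^{k-1}\bar V(\tau)\qquad(k\ge1).\tag{18}$$
Choose a maximal subset of $\mathcal B_i(3\tau)$ with pairwise distances greater than $2\tau$. The $\tau$-balls around its points are disjoint and lie in $\mathcal B_i(4\tau)$, so it has at most $K$ points. The $2\tau$-balls around them cover $\mathcal B_i(3\tau)$. Hence for $k\ge2$, the $k\tau$-balls around them cover $\mathcal B_i((k+1)\tau)$. This gives $\bar V((k+1)\tau)\le K\bar V(k\tau)$. For $k=1$ the same inequality follows from the definition of $K$. Thus (18) holds.

Suppose level $H$ is seen by round $T$. Unrolling (17) produces pairs $(i_1,t_1),\dots,(i_H,t_H)$ such that
$$1\le t_1<\dots<t_H\le T,\qquad\operatorname{dist}(i_{l-1},i_l)\le t_l-t_{l-1},\qquad\xi_{i_l,t_l}=1.$$
Here $t_0=0$ and $i_0=i_1$. For a fixed sequence of pairs, all $H$ coins equal one with probability $q^H$.

To count the sequences, put $k_l=\lceil(t_l-t_{l-1})/\tau\rceil$. Then $\sum_l(k_l-1)\le T/\tau\le H$, so there are at most $\binom{2H}H\le4^H$ choices of $(k_l)$. Given $k_l$ and the preceding pair, (18) leaves at most $\tau\bar V(\tau)K^{k_l-1}$ choices for $(i_l,t_l)$. There are $n$ choices for $i_0$. The union bound is therefore at most
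$$n\big(4q\tau\bar V(\tau)K\big)^H\le n\big(4q\kappa^2\tau V(4\tau)\big)^H=n2^{-H}.\qquad∎$$

### G.3 Completion of the proof

Let $\tau_*$ be the smallest integer $\tau\ge1$ with $\tau M^2\ge\sigma^2/V(4\tau)$. Then
$$\Gamma\le4\tau_*M^2+\frac{\sigma^2}{V(4\tau_*)}\le5\tau_*M^2.$$
Consider an algorithm that runs for $T\le\tau_*H/2$ rounds.

If $\tau_*=1$, take $q=1$. The oracle is then exact, and (17) shows that no node sees level $H$.

If $\tau_*\ge2$, put $\tau=\tau_*-1$ and take $q$ as in Lemma 9. By (16) and the minimality of $\tau_*$, the variance is at most $M^2\tau V(4\tau)<\sigma^2$. Also $T\le\tau H$. So level $H$ is seen with probability at most $n2^{-H}\le1/2$.

In both cases, (15) shows that the output satisfies $\mathbb E\|\nabla\varphi(x)\|^2\ge2\epsilon^2$. Reaching accuracy $\epsilon$ therefore requires
$$T>\frac{\tau_*Nm}2\ge\frac\Gamma{10M^2}\cdot\frac{L\Delta}{14\delta^2}\cdot\frac{M^2}{64\kappa^2\delta^2}=\frac{c'}{\kappa^2}\cdot\frac{L\Delta\,\Gamma}{\epsilon^4}$$
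for an absolute constant $c'>0$. ∎
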